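# The Exact Null Space Condition for Log-Det Iterative Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Affine rank minimization asks for a matrix of least rank satisfying given linear equations. The reweighted least squares algorithm IRLS-1 has recovery guarantees under the Null Space Property (NSP). Its non-convex counterpart IRLS-0 is, in general, only known to approach stationary points of a smoothed log-det function. In this paper we determine, among all linear measurement operators, those for which stationarity forces low rank. The answer is a quadratic identity on the null space, which can be checked in polynomial time and is incompatible with the NSP unless the operator is injective. If the identity holds, the operator samples a staircase of entries in suitable bases, and IRLS-0 with a slowly decreasing regularization parameter converges to a minimum rank solution for all data and from every starting point. If it fails, then already for rank-one data there are stationary points that stay a fixed distance from rank one, however small the regularization. Under the NSP of order $L$, these points have at least $2L+1$ singular values bounded away from zero.**

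## I. Introduction and motivation

Given a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ and a vector $b$ in its range, the *Affine Rank Minimization Problem* (ARMP) is

$$\text{minimize } \operatorname{rank}(X)\quad\text{subject to } \mathcal A(X)=b. \tag{1}$$

Mohan and Fazel [13], [14] introduced the IRLS-$p$ algorithms, $0\le p\le1$, for this problem, and found $p=0$ to perform best on hard instances. IRLS-0 (Table I) is a descent method for a version of the log-det heuristic [5],

$$\text{minimize } f_\gamma(X)=\tfrac12\log\det\big(I+X^TX/\gamma\big)\quad\text{subject to } \mathcal A(X)=b. \tag{2}$$

| TABLE I. IRLS-0, with starting point $X^0$ and schedule $\gamma_0\ge\gamma_1\ge\dots>0$ |
|---|
| For $k=0,1,2,\dots$ |
| 1) $W^k=\big((X^k)^TX^k+\gamma_kI\big)^{-1}$ |
| 2) $X^{k+1}=\arg\min\{\operatorname{Tr}(W^kX^TX):\mathcal A(X)=b\}$ |

The two ends of the family come with different guarantees. For $p=1$, a condition on the null space of $\mathcal A$ gives recovery when the regularization tends to zero [13, Theorem II.7], [6]. Kümmerle et al. [10] recently obtained a global linear rate under this condition, from arbitrary initial weights. For $p=0$, the general guarantee is that cluster points are stationary for (2) when $\gamma_k\to\gamma>0$ [13, Theorem II.10], [9, Theorem 3.9].

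Krämer [9] also showed that limits of *global* minimizers of (2) as $\gamma\to0$ solve (1), and that the iterates can diverge. Non-convex variants with two-sided weights converge rapidly near a solution [11], [12]. The closest global result we know is that of Radhakrishnan et al. [15], who analyze a generalization of IRLS on $m\times2$ matrices with one row and one column observed.

We ask what the null space condition for $p=0$ is. *For which operators does stationarity in (2) guarantee low rank?* We show that the condition is

$$\operatorname{Tr}\big((\Lambda^TH)^2\big)=0\quad\text{for all } H\in\ker\mathcal A,\ \Lambda\in\operatorname{range}\mathcal A^*,$$

and that there is no intermediate behavior. When the condition holds, IRLS-0 solves (1) exactly at every rank, with no assumption on the data and no knowledge of the rank. When it fails, stationarity does not give even an approximate guarantee at rank one.

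The operators satisfying the condition turn out to be staircase sampling patterns in hidden bases. Staircase patterns are classical. Their minimum completion rank is known [17], and the related maximum entropy and missing data problems have explicit solutions [4], [1]. The main difficulty is the converse, since a general operator has no coordinates in which to look for a bad submatrix. We prove it by combining the standard tools of shifting (see [8]) and of Lusternik–Schnirelmann min-max theory.

Section II establishes the characterization. Section III gives an implementation of IRLS-0 for these operators and proves its convergence to a solution of (1). Section IV lists open questions.

## II. A null space property for IRLS-0

### Notation

We write $\langle X,Y\rangle=\operatorname{Tr}X^TY$, and $\mathcal F(b)$ for the feasible set of (1). Let $\mathcal N$ be the null space of $\mathcal A$, let $\mathcal R=\mathcal N^\perp$, and let $\mathcal P_{\mathcal N}$ be the orthogonal projection onto $\mathcal N$. Singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. The spectral norm is $\|\cdot\|$, and the Euclidean norm of a vector is $|\cdot|$. For subspaces $U\subset\mathbb R^m$ and $V\subset\mathbb R^n$, let $U\otimes V=\operatorname{span}\{uv^T:u\in U,v\in V\}$. We put $[m]=\{1,\dots,m\}$ and $d=\min\{m,n\}$.

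A matrix $X\in\mathcal F(b)$ is *stationary* for (2) if

$$\nabla f_\gamma(X)=X(X^TX+\gamma I)^{-1}\in\mathcal R. \tag{3}$$

These are exactly the fixed points of IRLS-0 with $\gamma_k\equiv\gamma$.

### A. The quadratic null space property

**Definition II.1.** *The operator $\mathcal A$ has the* Quadratic Null Space Property (QNSP) *if $\operatorname{Tr}((\Lambda^TH)^2)=0$ for all $H\in\mathcal N$ and $\Lambda\in\mathcal R$.*

Polarizing in $\Lambda$ gives the equivalent condition $H\Lambda^TH\in\mathcal N$. In the language of Rotkowitz and Lall [16], $\mathcal N$ is quadratically invariant under every $\Lambda^T$ with $\Lambda\perp\mathcal N$. Polarizing in $H$ as well reduces the QNSP to the equations

$$\operatorname{Tr}(\Lambda_1^TH_1\Lambda_2^TH_2+\Lambda_1^TH_2\Lambda_2^TH_1)=0$$

on bases of $\mathcal N$ and $\mathcal R$. It can thus be decided with polynomially many arithmetic operations.

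**Definition II.2.** *The operator $\mathcal A$ is a* staircase operator *if there are orthonormal bases $u_1,\dots,u_m$ and $v_1,\dots,v_n$, and integers $m\ge m_1\ge\dots\ge m_n\ge0$, such that*

$$\mathcal R=\operatorname{span}\{u_iv_j^T: i\le m_j\}. \tag{4}$$

We begin with the easy direction, a counterpart of the maximum entropy principle of [4] with the opposite sign.

**Lemma II.3.** *A staircase operator has the QNSP. For such an operator, (2) has exactly one stationary point for every $b$ and $\gamma>0$, namely its global minimizer.*

*Proof:* Work in the bases of (4), and let $\Lambda\in\mathcal R$, $H\in\mathcal N$. If $\Lambda_{ij}H_{il}\ne0$, then $m_l<i\le m_j$, so $j<l$. Hence $\Lambda^TH$ is strictly upper triangular, which gives the QNSP.

A minimizer of (2) exists because $f_\gamma$ is coercive. Let $X$ be any stationary point, and put $S=X^TX+\gamma I$ and $\Lambda=XS^{-1}\in\mathcal R$. For $H\in\mathcal N$ let

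$$\hat X=\begin{bmatrix}X\\ \sqrt\gamma I\end{bmatrix},\qquad \hat Y=\begin{bmatrix}X+H\\ \sqrt\gamma I\end{bmatrix}.$$

Then $\hat X^T\hat Y=S(I+\Lambda^TH)$ has determinant $\det S$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$(\det S)^2\le\det S\cdot\det(\hat Y^T\hat Y),$$

that is, $f_\gamma(X)\le f_\gamma(X+H)$. Equality requires $\hat X$ and $\hat Y$ to have the same column space. Their lower blocks are equal and invertible, so this forces $H=0$. ∎

### B. Recognizing staircase operators

We next show that staircase operators are detected by the position of the rank-one matrices in $\mathcal N$ and $\mathcal R$.

Say that a subspace $\mathcal L\subset\mathbb R^{m\times n}$ *meets* $(i,j)\in[m]\times[n]$ if $\mathcal L\cap(U\otimes V)$ contains a rank-one matrix whenever $\dim U=i$ and $\dim V=j$. Let $M(\mathcal L)$ be the set of pairs that $\mathcal L$ meets, and write $(i,j)^*=(m+1-i,\,n+1-j)$.

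**Lemma II.4.** *We have $\#M(\mathcal L)\le\dim\mathcal L$. If equality holds, then:*

*a) $\mathcal L$ meets $(m,1)$, provided $\{Y^Tu:Y\in\mathcal L\}=\mathbb R^n$ for some $u$;*

*b) $\mathcal L$ meets $(1,n)$, provided $\{Yv:Y\in\mathcal L\}=\mathbb R^m$ for some $v$.*

*Proof:* The property of meeting $(i,j)$ is preserved by invertible row and column operations. It also passes to limits of subspaces of a fixed dimension, because the rank-one matrices of norm one form a compact set. We use these two facts to simplify $\mathcal L$. In case a), we first arrange that $u=e_1$.

Order the positions row by row. Let $D$ be the set of first nonzero positions of nonzero elements of $\mathcal L$, so that $\#D=\dim\mathcal L$. In case a), $D$ contains the whole first row. Multiply row $i$ by $t^{ni}$ and column $j$ by $t^j$, and let $t\to0$. After normalization, an echelon basis of $\mathcal L$ converges to the matrix units indexed by $D$. Thus $\mathcal L$ converges to their span $\mathcal L_D$.

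For $i<i'$, add $t$ times row $i'$ to row $i$ and let $t\to\infty$. This takes $\mathcal L_D$ to $\mathcal L_{D'}$, where $D'$ is obtained by moving each $(i',j)\in D$ to $(i,j)$ if the latter is vacant. Columns can be shifted to the left in the same way. These moves preserve a full first row, and each nontrivial move decreases $\sum_{(i,j)\in D}(i+j)$. After finitely many moves, $D$ is closed under decreasing either index.

If $\mathcal L$ meets $(i,j)$, so does the final $\mathcal L_D$. Take $U$ and $V$ spanned by the last $i$ and the last $j$ coordinate vectors. This shows that $D$ has a position in the lower right $i\times j$ block, and hence $(i,j)^*\in D$. So $*$ maps $M(\mathcal L)$ injectively into $D$, proving the inequality.

If equality holds, this map is onto. In case a) we have $(m,1)^*=(1,n)\in D$, so $(m,1)\in M(\mathcal L)$. Part b) follows by transposition. ∎

**Lemma II.5.** *Suppose that for every $(i,j)\in[m]\times[n]$,*

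$$\mathcal R\text{ meets }(i,j)\qquad\text{or}\qquad\mathcal N\text{ meets }(i,j)^*. \tag{5}$$

*Then $\mathcal A$ is a staircase operator.*

*Proof:* We use induction on $m+n$, with nothing to prove if $mn=0$. Let $\mathcal R_1$ and $\mathcal N_1$ be the spans of the rank-one matrices in $\mathcal R$ and $\mathcal N$. They meet the same pairs as $\mathcal R$ and $\mathcal N$. By (5) and Lemma II.4,

$$mn\le\#M(\mathcal R)+\#M(\mathcal N)\le\dim\mathcal R_1+\dim\mathcal N_1\le mn .$$

Therefore $\mathcal R$ and $\mathcal N$ are spanned by rank-one matrices, and both give equality in Lemma II.4. Moreover, exactly one alternative in (5) holds for each pair.

We claim that $\mathcal R\supset\mathbb R^m\otimes\mathbb Rv$ for some unit vector $v$, or $\mathcal N\supset\mathbb Ru\otimes\mathbb R^n$ for some unit vector $u$. Suppose neither holds, and let $\{a_lc_l^T\}$ be a basis of $\mathcal N$. The $c_l$ span $\mathbb R^n$, since a unit vector $v$ orthogonal to all of them would give $\mathbb R^m\otimes\mathbb Rv\subset\mathcal R$. Choose $u$ with $u^Ta_l\neq0$ for all $l$. Then $\{H^Tu:H\in\mathcal N\}=\mathbb R^n$, so $\mathcal N$ meets $(m,1)$ by Lemma II.4. Symmetrically, $\mathcal R$ meets $(1,n)$. Both alternatives in (5) then hold at $(1,n)$, a contradiction.

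Suppose that $\mathcal R\supset\mathbb R^m\otimes\mathbb Rv$. The smaller space $\mathbb R^m\otimes v^\perp$ is the orthogonal sum of $\mathcal N$ and $\tilde{\mathcal R}=\mathcal R\cap(\mathbb R^m\otimes v^\perp)$. We check (5) there for $(i,j)\in[m]\times[n-1]$.

If $\mathcal R$ meets $(i,j)$, then $\tilde{\mathcal R}$ does so in the smaller space. Otherwise $\mathcal N$ meets $(m+1-i,n+1-j)$. Apply this to $V+\mathbb Rv$, where $V\subset v^\perp$ has dimension $n-j$. All rows of matrices in $\mathcal N$ lie in $v^\perp$, so $\mathcal N$ meets $(m+1-i,n-j)$ in the smaller space. By induction $\tilde{\mathcal R}$ has the form (4), and we place $v$ first in the basis of $\mathbb R^n$.

If $\mathcal N\supset\mathbb Ru\otimes\mathbb R^n$, the same argument applies to $u^\perp\otimes\mathbb R^n$ with the roles of $\mathcal N$ and $\mathcal R$ exchanged. We then place $u$ last in the basis of $\mathbb R^m$. ∎

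### C. Stationary points for rank-one data

A failure of (5) produces elements of $\mathcal N$ and $\mathcal R$ with common singular vectors.

**Lemma II.6.** *Suppose $\mathcal A$ is not a staircase operator, and let $\tau>0$. There are orthonormal systems $u_1,\dots,u_d$ and $v_1,\dots,v_d$, and numbers $h_2,\dots,h_d\ge0$, not all zero, such that*

$$
\begin{aligned}
H&=\tau\,u_1v_1^T+\sum_{i\ge2}h_i\,u_iv_i^T\in\mathcal N,\\
\Lambda&=-\frac w\tau\,u_1v_1^T+\sum_{i\ge2}\frac{h_i}{1+h_i^2}\,u_iv_i^T\in\mathcal R,
\end{aligned}\tag{6}
$$

*where $w=\sum_{i\ge2}w_i$ and $w_i=h_i^2/(1+h_i^2)$.*

*Proof:* By Lemma II.5 there are nonzero subspaces with

$$\dim U+\dim U'=m+1,\qquad\dim V+\dim V'=n+1,$$

such that neither $\mathcal R\cap(U\otimes V)$ nor $\mathcal N\cap(U'\otimes V')$ contains a rank-one matrix.

Identify the rank-one matrices of norm one, up to sign, with $P=\mathbb{RP}^{m-1}\times\mathbb{RP}^{n-1}$. Let $\Sigma$ and $\Sigma'$ be the submanifolds of those lying in $U\otimes V$ and $U'\otimes V'$. They are compact and have complementary dimensions. After $U$ and $V$ are rotated into general position, they cross transversally in a single point. Their mod 2 intersection number is therefore one. By its homotopy invariance [7, Ch. 2], *every smooth map $\Sigma\to P$ homotopic to the inclusion hits $\Sigma'$.*

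Consider

$$E=\{(Y,H):\ \operatorname{rank}Y=1,\ \|Y\|=1,\ H\in\mathcal N,\ \langle Y,H\rangle=\tau\}\big/\{\pm1\}.$$

This is a smooth manifold: scaling $H$ shows that $\tau$ is a regular value of $\langle Y,H\rangle$, and the sign action is free. Let $\pi:E\to P$ be the projection to $Y$, and put $g(Y,H)=f_1(H)$. The function $g$ has compact sublevel sets.

On $\Sigma$ we have $\mathcal P_{\mathcal N}Y\ne0$. Hence the choice $H=\tau\mathcal P_{\mathcal N}Y/\|\mathcal P_{\mathcal N}Y\|_F^2$ lifts $\Sigma$ smoothly to $E$.

On $\Sigma'$ we have $\|\mathcal P_{\mathcal N}Y\|_F^2\le\theta$ for some $\theta\in(0,1)$. On $\pi^{-1}(\Sigma')$ it follows that $\|H\|_F^2\ge\tau^2/\theta$, and so

$$g\ \ge\ \tfrac12\log(1+\|H\|_F^2)\ \ge\ \ell:=\tfrac12\log(1+\tau^2/\theta).$$

Suppose $g$ has no critical point in $\{g\ge\ell\}$. Its gradient is then bounded away from zero on each compact set $\{\ell\le g\le C\}$, so the negative gradient flow carries the lift of $\Sigma$ into $\{g<\ell\}$ in finite time. Projecting by $\pi$ deforms $\Sigma$ off $\Sigma'$, which is impossible.

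There is thus a critical point $(uv^T,H)$ with $|u|=|v|=1$ and $f_1(H)\ge\ell$. For some multiplier $\mu$, the Lagrange conditions read

$$\Lambda:=\nabla f_1(H)-\mu uv^T\in\mathcal R,\qquad \mu(Hv-\tau u)=0,\qquad\mu(H^Tu-\tau v)=0 .$$

Since $\langle\Lambda,H\rangle=0$, we have $\mu\tau=\langle\nabla f_1(H),H\rangle>0$. So $(u,v)$ is a singular pair of $H$ with singular value $\tau$. Completing it to a singular value decomposition gives (6), where the first coefficient of $\Lambda$ is determined by $\langle\Lambda,H\rangle=0$. Finally, $f_1(H)\ge\ell>\frac12\log(1+\tau^2)$, so some $h_i$ is nonzero. ∎

We now let $\tau\to\infty$ and alter only the first singular value of $H$.

**Theorem II.7.** *Suppose $\mathcal A$ is not a staircase operator, and let*

$$\rho=\max\big\{2,\ \min\{\operatorname{rank}H:0\ne H\in\mathcal N\}\big\}.$$

*Then the QNSP fails. Moreover, there is $c>0$ such that for every sufficiently small $\gamma>0$ there are a rank-one matrix $X_0$ with $\|X_0\|=1$ and a stationary point $X$ of (2), with $b=\mathcal A(X_0)$, satisfying $\sigma_\rho(X)\ge c$.*

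*Proof:* The pair (6) has $\operatorname{Tr}((\Lambda^TH)^2)=w^2+\sum_{i\ge2}w_i^2>0$, so the QNSP fails.

We use two standard facts [2], [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\tau$ is given, for large $\tau$, by a convergent Puiseux series in $1/\tau$.

The conclusion of Lemma II.6 is a semialgebraic condition on $(\tau,u_i,v_i,h_i)$. We may therefore take $u_i,v_i,h_i$ to be smooth semialgebraic functions of $\tau$ for large $\tau$. There is then a nonempty set $J\subset\{2,\dots,d\}$ such that $h_i\equiv0$ for $i\notin J$, while for $i\in J$,

$$h_i\sim c_i\tau^{a_i}\quad(c_i>0),\qquad \tau h_i'/h_i\to a_i .$$

The derivative $H'$ lies in $\mathcal N$, so it is orthogonal to $\Lambda$. The derivatives of the singular vectors do not contribute to $\langle\Lambda,H'\rangle$, by orthonormality and $u_i^Tu_i'=v_i^Tv_i'=0$. Hence

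$$0=\tau\langle\Lambda,H'\rangle=\sum_{i\in J}w_i\Big(\frac{\tau h_i'}{h_i}-1\Big). \tag{7}$$

If every $a_i$ were less than one, every term of (7) would be negative for large $\tau$. So some $a_i\ge1$. For large $\tau$ and some $c'>0$ we conclude that

$$\tfrac12\le w\le d,\qquad\sigma_\rho(H)\ge c'\tau. \tag{8}$$

For $\rho=2$, the second bound follows from $a_i\ge1$. For $\rho>2$, it holds because $\sigma_\rho$ has a positive minimum on the unit sphere of $\mathcal N$ and $\|H\|\ge\tau$.

For large $\tau$, let $x>1$ solve $x+1/x=\tau/w$. By (8), $\tau/(2d)\le x\le2\tau$. Put

$$Z=-x\,u_1v_1^T+\sum_{i\ge2}h_i\,u_iv_i^T .$$

Since $x/(1+x^2)=w/\tau$, we have $\nabla f_1(Z)=\Lambda$. Also $Z-H=-t\,u_1v_1^T$, where $t=x+\tau\in[\tau,3\tau]$. Set

$$X=Z/t,\qquad X_0=-u_1v_1^T,\qquad\gamma=t^{-2}.$$

Then $X-X_0=H/t\in\mathcal N$ and $\nabla f_\gamma(X)=t\Lambda\in\mathcal R$. So $X$ is stationary for $b=\mathcal A(X_0)$.

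The singular values of $Z$ are those of $H$, with $\tau$ replaced by $x\ge\tau/(2d)$. Thus $\sigma_\rho(X)\ge c'/(6d)$. Finally, $t$ is continuous in $\tau$ and tends to infinity, so every sufficiently small $\gamma$ occurs. ∎

### D. The characterization

Define

$$\varepsilon_r(\gamma)=\sup\big\{\sigma_{r+1}(X):\ X\text{ stationary for (2)},\ b=\mathcal A(X_0),\ \operatorname{rank}X_0\le r,\ \|X_0\|\le1\big\}.$$

Cluster points of IRLS-0 are stationary, and stationary points are fixed points. So $\varepsilon_r(\gamma)$ is exactly the worst spectral distance from rank $r$ of a cluster point of IRLS-0, over such data, all starting points, and all schedules with limit $\gamma$.

**Theorem II.8.** *For any linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$, the following are equivalent.*

1. *$\mathcal A$ has the QNSP.*
2. *$\mathcal A$ is a staircase operator.*
3. *Problem (2) has exactly one stationary point for every $b$ and $\gamma>0$.*
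4. *$\varepsilon_r(\gamma)\le\gamma^{1/(2r+2)}$ for all $r\ge1$ and $\gamma>0$.*
5. *$\liminf_{\gamma\to0}\varepsilon_1(\gamma)=0$.*

*Proof:* By Lemma II.3, statement 2 implies 1 and 3. By Theorem II.7, each of 1 and 5 implies 2. Clearly 4 implies 5.

It remains to derive 4 from 3. The unique stationary point $X$ is the global minimizer, so $f_\gamma(X)\le f_\gamma(X_0)$. Hence

$$\big(1+\sigma_{r+1}(X)^2/\gamma\big)^{r+1}\le(1+1/\gamma)^r .$$

Since $(1+1/\gamma)^{r/(r+1)}\le1+\gamma^{-r/(r+1)}$, we obtain $\sigma_{r+1}(X)^2\le\gamma^{1/(r+1)}$. ∎

The NSP of order $L$ with constant $\delta<1$ [13, Definition II.4], applied to the leading singular vectors, gives $\sum_{i\le L}\sigma_i(H)\le\delta\sum_{i>L}\sigma_i(H)$ on $\mathcal N$. A stronger guarantee for $p=1$ therefore forces stationary points of higher rank for $p=0$.

**Corollary II.9.** *Suppose $\mathcal N\ne\{0\}$ and $\mathcal A$ has the NSP of order $L\ge1$ with $\delta<1$. There is $c>0$ such that, for every sufficiently small $\gamma$, some rank-one $X_0$ of norm one gives a stationary point $X$ of (2) with $\sigma_{2L+1}(X)\ge c$.*

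*Proof:* Every nonzero $H\in\mathcal N$ has rank at least $2L+1$, whereas a nonzero staircase null space contains rank-one matrices. Theorem II.7 applies with $\rho\ge2L+1$. ∎

## III. Algorithm implementation and exact recovery

We now assume the QNSP and let $\gamma_k\to0$. Uniqueness of the stationary point at each $\gamma$ does not by itself imply convergence, since the weights blow up and the iterates could freeze early. We show that this does not happen when $\gamma_k$ decreases slowly enough.

### A. IRLS-0 as a sweep of ridge regressions

IRLS-0 commutes with orthogonal changes of bases. By Theorem II.8 we may assume that the first $m_j$ entries of column $j$ are observed. Partition the first $j$ columns of $X\in\mathcal F(b)$ as

$$X_{\le j}=\begin{bmatrix}A_j&y_j\\ C_j&z_j\end{bmatrix},$$

with $m_j$ rows on top and empty blocks allowed. The matrix $A_j$ and the vector $y_j$ are data, and $z_j$ is unknown. The matrix $C_j$ depends only on the data and on $z_1,\dots,z_{j-1}$.

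If $y_j\notin\operatorname{range}A_j$, then column $j$ of $X$ is independent of the preceding columns. Thus

$$\operatorname{rank}X\ \ge\ r^*:=\#\{j:y_j\notin\operatorname{range}A_j\}. \tag{9}$$

The number $r^*$ is the known minimum rank [17]. The next lemma uses the factorization into successive regressions familiar from [1].

**Lemma III.1.** *Let $\beta_j^k$ minimize $|X^k_{\le j-1}\beta-X^ke_j|^2+\gamma_k|\beta|^2$. Then the IRLS-0 step is*

$$z_j^{k+1}=C_j^{k+1}\beta_j^k,\qquad j=1,\dots,n. \tag{10}$$

*Proof:* Let $S=(W^k)^{-1}$, and let $G$ be the unit upper triangular matrix with $j$th column $(-\beta_j^k,1,0,\dots,0)$. The normal equations say that $SG$ is lower triangular. Hence $T=G^TSG$ is lower triangular and symmetric, so it is diagonal, with positive entries. From $W^k=GT^{-1}G^T$ we get, on $\mathcal F(b)$,

$$\operatorname{Tr}(W^kX^TX)=\sum_j\frac{|y_j-A_j\beta_j^k|^2+|z_j-C_j\beta_j^k|^2}{T_{jj}} .$$

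The first term of each numerator is constant, and (10) makes all the second terms vanish. ∎

Dropping the index $j$, it follows that for $k\ge1$,

$$\beta^k=\arg\min_\beta\ |A\beta-y|^2+\gamma_k|\beta|^2+|C^k(\beta-\beta^{k-1})|^2. \tag{11}$$

### B. Convergence to a minimum rank solution

Let $s$ be the smallest nonzero singular value of $A$, with $s=\infty$ if $A=0$, and let $A^+$ be the pseudoinverse. The following estimate needs no rank assumption on $A$ or $C^k$.

**Lemma III.2.** *Let $c>0$. Suppose that for all $k>k_0$, (11) holds, $\|C^k\|\le c$, and $1\le\gamma_{k-1}/\gamma_k\le1+s^2/c^2$. Then there is $K$, depending only on $A,y,\beta^{k_0},\gamma_{k_0}$, such that for $k>k_0$,*

$$|\beta^k|\le K,\qquad|A(\beta^k-A^+y)|\le K\sqrt{\gamma_k},\qquad|C^k(\beta^k-\beta^{k-1})|\le K\sqrt{\gamma_k}.$$

*Proof:* Put $p_k=(A^TA+\gamma_kI)^{-1}A^Ty$, and define the norm $|e|_k^2=|e|^2+|Ae|^2/\gamma_k$. After division by $\gamma_k$, the objective in (11) equals a constant plus

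$$Q(\beta)=|\beta-p_k|_k^2+|C^k(\beta-\beta^{k-1})|^2/\gamma_k .$$

Let $e=\beta^{k-1}-p_k$ and $\theta=s^2/(s^2+c^2)$, with $\theta=1$ if $A=0$. We compare $\beta^k$ with $\beta^{k-1}-\theta A^+Ae$. We have $|e-\theta A^+Ae|\le|e|$ and $|C^kA^+Ae|\le(c/s)|Ae|$. Also,

$$(1-\theta)^2+\theta^2c^2/s^2=1-\theta\le\gamma_k/\gamma_{k-1}.$$

Therefore

$$Q(\beta^k)\le|e|^2+|Ae|^2/\gamma_{k-1}=|\beta^{k-1}-p_k|_{k-1}^2. \tag{12}$$

Next, $p_k-p_{k-1}=(\gamma_{k-1}-\gamma_k)(A^TA+\gamma_{k-1}I)^{-1}p_k$. The vector $p_k$ lies in the row space of $A$, and $|p_k|\le|A^+y|$. Hence

$$|p_k-p_{k-1}|_{k-1}\le\frac{\gamma_{k-1}-\gamma_k}{\sqrt{\gamma_{k-1}}}\cdot\frac{|A^+y|}{s}\le2\big(\sqrt{\gamma_{k-1}}-\sqrt{\gamma_k}\big)\frac{|A^+y|}{s}.$$

Apply the triangle inequality in (12) and sum over $k$. This shows that $Q(\beta^k)\le K_0^2$ at every step, where

$$K_0=|\beta^{k_0}-p_{k_0}|_{k_0}+2\sqrt{\gamma_{k_0}}\,|A^+y|/s .$$

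Since $|A(p_k-A^+y)|\le\sqrt{\gamma_k}\,|A^+y|$, we may take $K=K_0+|A^+y|$. ∎

Part a) of the next theorem covers the geometric schedule used in the experiments of [13]. Part b) gives schedules that do not depend on the problem.

**Theorem III.3.** *Let $\mathcal A$ have the QNSP, and let $b$, $X^0$ and $\gamma_0>0$ be arbitrary.*

*a) There is $\eta_0>1$ such that, for $1<\eta\le\eta_0$ and $\gamma_k=\gamma_0/\eta^k$, the iterates of IRLS-0 converge to a solution $X^*$ of (1), with $\|X^k-X^*\|_F=O(\eta^{-k/2})$.*

*b) The iterates converge to a solution of (1) for every nonincreasing schedule with $\gamma_{k-1}/\gamma_k\to1$ and $\sum_k\sqrt{\gamma_k}<\infty$. An example is $\gamma_k=\gamma_0/(k+1)^3$.*

*Proof:* We show by induction on $j$ that there are constants $c_j>0$ with

$$\|X^k_{\le j}\|_F\le c_j,\qquad\|X^{k+1}_{\le j}-X^k_{\le j}\|_F\le c_j\sqrt{\gamma_k}\qquad(k\ge1). \tag{13}$$

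For $j=1$ this holds because $z_1^k=0$. For $j>1$, apply Lemma III.2 to column $j$ with $c=c_{j-1}$, writing $s_j$ for the corresponding $s$.

In case a), take $k_0=0$, which is allowed if $\eta\le1+s_j^2/c_{j-1}^2$. In case b), take $k_0$ large enough. In both cases, enlarge the resulting constant $K_j$ to cover the finitely many initial indices. By (10),

$$z_j^{k+1}-z_j^k=(C_j^{k+1}-C_j^k)\beta_j^k+C_j^k(\beta_j^k-\beta_j^{k-1}).$$

Thus $|z_j^k|\le c_{j-1}K_j$ and $|z_j^{k+1}-z_j^k|\le(c_{j-1}+1)K_j\sqrt{\gamma_k}$, which proves (13).

In case a), these recursively defined constants do not involve $\eta$. So any finite $\eta_0>1$ with $\eta_0\le1+s_j^2/c_{j-1}^2$ for all $j>1$ validates every step of the induction.

By (13), the iterates converge to some $X^*\in\mathcal F(b)$, at the stated rate in case a). Suppose $y_j\in\operatorname{range}A_j$, and let $\beta$ be a cluster point of the bounded sequence $\beta_j^k$. Lemma III.2 gives $A_j\beta=y_j$, and (10) gives $z_j^*=C_j^*\beta$. Column $j$ of $X^*$ is therefore a combination of the preceding columns. Hence $\operatorname{rank}X^*\le r^*$, and (9) shows that $X^*$ solves (1). ∎

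### C. An example

Let $\mathcal A(X)=(X\Phi,\Psi X)$, where $\Phi\in\mathbb R^{n\times r}$ and $\Psi\in\mathbb R^{r\times m}$ have rank $r$. This is a staircase operator with $r(m+n-r)$ independent measurements, exactly the number of degrees of freedom of a rank $r$ matrix.

Suppose $X_0$ has rank $r$ and $\Psi X_0\Phi$ is invertible. Every feasible $X$ of rank at most $r$ satisfies $X=X\Phi(\Psi X\Phi)^{-1}\Psi X$, and so equals $X_0$. By Theorem III.3, IRLS-0 recovers $X_0$ from every starting point.

The nuclear norm already fails in the smallest case. The squared nuclear norm of $\begin{bmatrix}1&2\\2&z\end{bmatrix}$ is $9+z^2+2|z-4|$. It is minimized at $z=1$, while the rank-one completion has $z=4$.

## IV. Summary and future work

We characterized the linear operators for which the stationarity guarantee of IRLS-0 is a low-rank guarantee. A vanishing error on rank-one data already forces a quadratic identity on the null space. That identity forces a staircase structure, which makes IRLS-0 an exact algorithm for (1) on all data. In particular, for a non-injective operator, no NSP or restricted isometry assumption can exclude bad stationary points of (2).

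The negative result concerns guarantees that are uniform over starting points and data. Theorem II.7 does not assert that the bad points are local minima or that they are reached from $X^0=0$, and its matrix $X_0$ may depend on $\gamma$. It is therefore consistent with the good empirical performance reported in [13]. We leave open whether $X_0$ can always be chosen independently of $\gamma$, and which operators have no spurious local minima. We also do not know whether the restriction on $\eta$ in Theorem III.3 is necessary.
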